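# On the Stability of Aumann-Drèze Payoffs in Peer-Assisted Services with Identical Peers: *Oscillation and Provider Cooperation*

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close to stable a peer-assisted service can be when every coalition divides its cost reduction by the Shapley value. We consider $\eta$ identical peers, any number of content providers, and arbitrary non-increasing operational costs. A coalition structure is $\alpha$-stable if no group can pay each of its members more than $\alpha$ times that member's current payoff. We determine, up to absolute constants, the smallest $\alpha$ that can be guaranteed when a coalition may contain at most $K$ providers. It is $\Theta(\eta^{1/3})$ for separated providers ($K=1$) and $\Theta((\eta/K)^{2/7})$ for $2\le K\le\eta$. Thus the oscillation that Cho and Yi found in a four-player game persists in large systems, and under any fixed limit on cooperation its worst-case strength grows polynomially with the population. For every number $m\ge2$ of providers and all large $\eta$, we also construct costs under which the grand coalition is the only stable structure and can be reached from every other one.

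## I. Introduction

### A. Motivation

In a peer-assisted service, users lend storage and bandwidth to a content provider and are paid out of the cost that they save. Misra *et al.* [2] proposed the Shapley value for this payment. Cho and Yi [1] extended the model to several providers who compete for the same peers. Each coalition divides its own cost reduction by the Shapley value, a rule known as the Aumann-Drèze (A-D) value [3].

Two findings of [1] are our starting point. First, a provider earns the most from a given set of peers when no other provider shares them. Cho and Yi conclude that providers remain separated, and that from some initial states the grand coalition cannot be reached. Second, a game with two providers and two peers may have no stable coalition structure, so that the players regroup forever. That example has unequal peers, and a net saving that can fall when a peer joins. The behavior of large systems is left open [1, Section V-B].

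One might hope that oscillation is an effect of small numbers. With many identical peers and monotone costs, the gains from regrouping might be too small to matter. We show that this hope fails. There are services in which every separated structure is broken by a group whose members *all* multiply their payoffs by a factor of order $\eta^{1/3}$. Cooperation among providers reduces this factor, and we determine by how much.

### B. Related Work

The stability notion in [1] is due to Hart and Kurz [4]. It is known that dividing each coalition's worth by the Shapley value need not admit a stable structure [1], [5], [6]. Pycia [7] and Alcalde-Unzu *et al.* [8] identify sharing rules that do guarantee stability, and [1] adopts the $\chi$ value of Casajus [9] for this purpose. These results concern exact stability and do not measure how badly it can fail.

The multiplicative relaxation that we use is the improvement core of Fanelli, Monaco and Moscardelli [10], studied further by Demeulemeester and Peters [11]. They treat fractional and related hedonic games. Chau and Elbassioni [12] bound the inefficiency of stable structures under fair cost sharing. Kiayias *et al.* [13] study pool formation under Shapley payoffs with large and infinitesimal players. Qin [14] studies approximate cores of many-to-one markets in which wages can be chosen freely, whereas here the A-D value fixes them. We know of no published bound that relates the approximate stability of A-D payoffs to the number of cooperating providers.

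### C. Main Contributions and Organization

All results concern the exact finite game with identical peers and non-increasing costs, which is defined in Section II.

1) In Section III, we construct a service with $K+1$ providers in which every structure other than the grand coalition is blocked by a factor $\Omega((\eta/K)^{2/7})$, once $\eta/K$ is large. With two providers, the factor is $\Omega(\eta^{1/3})$. Each cost in the example is convex or concave.

2) In Section IV, we prove matching upper bounds for all non-increasing costs and any number of providers. Allowing pairs of providers lowers the worst-case exponent from $1/3$ to $2/7$, and no larger fixed limit lowers it further.

3) In Section V, we give a service in which the grand coalition is the unique stable structure and is reachable from every initial state. Hence the providers' preference for separation does not imply that they stay separated.

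Proofs of the theorems are in the Appendix.

## II. Preliminaries

### A. Worth Function and A-D Payoff

Let $Z$ be a finite nonempty set of providers, and let there be $\eta$ identical peers. Provider $p$ has a non-increasing cost $\Omega_p(k)$ when assisted by $k$ peers. Her *saving* is $f_p(k):=\Omega_p(0)-\Omega_p(k)$, which is non-decreasing with $f_p(0)=0$. A convex cost corresponds to a concave saving.

As in [1], a coalition with provider set $T$ and $y$ peers assigns its peers optimally, so its worth is
$$
F_T(y):=\max\Big\{\sum_{p\in T}f_p(y_p)\ \Big|\ y_p\in\mathbb Z_{\ge0},\ \sum_{p\in T}y_p\le y\Big\}.
$$

A *coalition structure* is a partition of the players. The *grand coalition* is the partition with one block. The *A-D payoff* $\varphi_i$ of player $i$ is the expected marginal contribution of $i$ when the members of its coalition arrive in uniformly random order. These payoffs are nonnegative and sum to the worth of the coalition. All peers of a coalition receive the same payoff, which we call its *wage*.

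### B. Approximate Stability

**Definition 1 ($\alpha$-Stability [4], [10]).** Let $\alpha\ge1$. A nonempty coalition *$\alpha$-blocks* a structure if it pays each of its members strictly more than $\alpha$ times that member's payoff in the structure. A structure is *$\alpha$-stable* if no coalition $\alpha$-blocks it. For $\alpha=1$ we say *blocks* and *stable*.

**Definition 2 (Limited Cooperation).** A structure is *$K$-limited* if each of its coalitions has at most $K$ providers. It is *separated* if it is $1$-limited. Let $\alpha^*(\eta,K)$ be the infimum of all $\alpha\ge1$ such that every service with $\eta$ peers has an $\alpha$-stable $K$-limited structure.

Our results hold whether or not the limit also applies to blocking coalitions. The lower bounds use only single-provider deviations, and the upper bounds withstand all deviations.

### C. Properties of the A-D Payoff

Suppose that $p$ is alone with $k$ peers. Denote her payoff by $g_p(k)$ and the wage by $w_p(k)$. The next lemma is the finite form of the single-provider formula in [1], [2].

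**Lemma 1 (Single Provider).** For $1\le k\le\eta$,
$$
g_p(k)=\frac1{k+1}\sum_{j=0}^kf_p(j),\qquad
w_p(k)=\frac1{k(k+1)}\sum_{j=1}^k j\,\big(f_p(j)-f_p(j-1)\big).\tag{1}
$$
Moreover:

- (a) $g_p(k)=w_p(1)+\dots+w_p(k)$.
- (b) $k(k+1)w_p(k)$ is non-decreasing. Hence $w_p(k')\ge w_p(k)/c^2$ whenever $k\le k'\le ck$.
- (c) $f_p(k)\le2g_p(2k)$ whenever $2k\le\eta$.

*Proof.* The number of peers arriving before $p$ is uniform on $\{0,\dots,k\}$, which gives $g_p$. The wage is $(f_p(k)-g_p(k))/k$, which rearranges to (1). It also equals $g_p(k)-g_p(k-1)$, because $(k+1)g_p(k)=kg_p(k-1)+f_p(k)$. This gives (a). Parts (b) and (c) follow from (1) and the monotonicity of $f_p$. ∎

The next lemma, proved in Appendix A, treats coalitions with several providers. Part (a) is the weak finite form of the providers' preference for separation [1, Theorem 3].

**Lemma 2 (Multiple Providers).** Consider a coalition with provider set $T$, $y\ge1$ peers and worth $V$.

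- (a) $\varphi_p\le g_p(y)$ for all $p\in T$.
- (b) $f_p(x)\le\varphi_p+2xV/y$ for all $p\in T$ and $1\le x\le y$.
- (c) For $0<s<1$, let $\psi(s)$ be the expected worth when each member is retained independently with probability $s$. The peers together receive at least $sV-\psi(s)$.

Given a structure, let $u_p$ be the payoff of provider $p$, and let $\pi(x)$ be the $x$-th smallest payoff among the peers. As is usual in many-to-one markets (compare [14, Lemma 1]), stability can be certified one provider at a time.

**Lemma 3 (Stability Test).** A structure is $\alpha$-stable if
$$
f_p(x)\le\alpha\big(u_p+x\,\pi(x)\big)\quad\text{for all }p\in Z,\ 1\le x\le\eta.\tag{2}
$$

*Proof.* An $\alpha$-blocking coalition has positive worth, so it has a nonempty provider set $T$ and $y\ge1$ peers. One of these peers currently earns at least $\pi(y)$, so the common new wage exceeds $\alpha\pi(y)$. Thus $F_T(y)>\alpha(\sum_{p\in T}u_p+y\pi(y))$. Summing (2) over an optimal assignment, and using that $\pi$ is non-decreasing, gives the opposite inequality. ∎

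## III. Instability of Limited Cooperation

### A. Oscillation in Large Systems

**Example 1 (Oscillation).** Let $K\ge1$ and $t\ge10$ be integers. There are $K$ *ordinary* providers and one further provider $q$. An ordinary provider $p$ and the provider $q$ have the savings
$$
f_p(k)=t^2\min(k,1)+\min(k,t^3),\qquad
f_q(k)=\begin{cases}t\eta,&k=\eta,\\0,&k<\eta.\end{cases}
$$
The ordinary providers have convex costs, and $q$ has a concave cost.

**Theorem 1 (Lower Bound).** Suppose that $\eta\ge Kt^{7/2}$, or that $K=1$ and $\eta\ge2t^3$. Then the following hold in Example 1.

- Every structure other than the grand coalition is $(t/10)$-blocked by a coalition with one provider.
- The grand coalition is $4$-stable, but it is not stable.

The proof is in Appendix B. For $K=1$, the oscillation has three moves:

1. When $q$ holds all peers at a wage of about $t$, provider $p$ hires one of them at a wage of about $t^2/2$. This destroys the saving of $q$.
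2. The other peers now earn nothing. So $p$ abandons her single peer and hires $t^3$ others at a wage of about $1/2$.
3. No peer is now well paid, and $q$ takes them all back.

In each move, every participant gains a factor of order at least $t$.

### B. Costs of a Single Shape

Example 1 mixes convex and concave costs. Neither shape alone can produce its behavior.

**Proposition 1 (Convex or Concave Costs).** If all costs are convex, or all costs are concave, there is a $2$-stable separated structure.

*Proof.* By (1), $2w_p(k)$ is a weighted average of the first $k$ increments of $f_p$.

If all costs are convex, each $w_p$ is therefore non-increasing. Select the $\eta$ pairs $(p,k)$ with the largest $w_p(k)$, breaking ties toward smaller $k$. Give $p$ one peer for each of her selected pairs, and let $\lambda$ be the smallest selected wage. Every peer earns at least $\lambda$. Concavity of $f_p$ and Lemma 1(a) give $f_p(x)\le2g_p(x)\le2(u_p+\lambda x)$.

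If all costs are concave, each $w_p$ is non-decreasing. Give all peers to a provider attaining $\lambda:=\max_pw_p(\eta)$. Then $f_p(x)=g_p(x)+xw_p(x)\le2\lambda x$ for every $p$.

Lemma 3 applies in both cases. ∎

## IV. Coalition Structures That Match the Lower Bound

We now show that Example 1 is the worst case, up to a constant factor.

**Theorem 2 (Upper Bound).** Consider any service with $\eta$ identical peers and non-increasing costs. Let
$$
t:=2\eta^{1/3}\ \text{ if }K=1,\qquad t:=(24\eta/K)^{2/7}\ \text{ if }2\le K\le\eta.
$$
There is a $2^{19}t$-stable $K$-limited structure in which at most one coalition has more than one provider.

The proof is in Appendix C. We have not tried to optimize the constant.

**Corollary 1 (Cooperation and Stability).** With absolute implied constants,
$$
\alpha^*(\eta,1)=\Theta\big(\eta^{1/3}\big),\qquad
\alpha^*(\eta,K)=\Theta\big((\eta/K)^{2/7}\big)\quad\text{for }2\le K\le\eta.
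$$

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, take $t=\lfloor(\eta/2)^{1/3}\rfloor$ or $t=\lfloor(\eta/K)^{2/7}\rfloor$, respectively. If $t\ge10$, apply Theorem 1, noting that the grand coalition of Example 1 is not $K$-limited. If $t<10$, use $\alpha^*\ge1$. ∎

The two exponents have a simple interpretation. A cycle of three moves, each gaining a factor $t$, requires a provider who can use about $t^3$ peers. This accounts for $1/3$.

With several such providers, there is a way to stop the cycle. One of them keeps a few well-paid peers, while the others employ the rest at a wage too high for her to outbid by a factor $t$. By Lemma 1(b), wages fall at most quadratically with the size of a coalition. So this remedy fails only if the population is larger by a further factor $\sqrt t$, which gives $\eta\approx Kt^{7/2}$.

For a fixed number $m\ge2$ of providers, the effect of a limit is abrupt. Forbidding only the cooperation of all $m$ providers permits polynomial instability, by Theorem 1 with $K=m-1$. Without a limit, an absolute constant suffices, by Theorem 2 with $K=\eta$.

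## V. Convergence to the Grand Coalition

In a *blocking move*, a blocking coalition forms, and the players left behind in each old coalition stay together. By Lemma 2(a), a provider who holds all peers alone never gains by admitting other providers. This rules out a direct move from her monopoly to the grand coalition, as observed in [1, Section IV-B]. It does not rule out a longer path.

**Example 2 (Forced Cooperation).** Let $m\ge2$, and put
$$
b=2m+1,\qquad A=2b(b+1),\qquad B=2m(b+1)+2.
$$
There are $m-1$ ordinary providers with $f_p(k)=k+A\min(k,1)$. There is one further provider $q$, with $f_q(k)=k$ for $k<\eta$ and $f_q(\eta)=\eta+B\eta$.

**Theorem 3 (A-D Payoff Can Lead to the Grand Coalition).** For every $m\ge2$ and all sufficiently large $\eta$, the grand coalition is the unique stable structure of Example 2. It can be reached from every structure by finitely many blocking moves.

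The proof is in Appendix D. The theorem asserts that a path exists, not that every path arrives. It shows that the non-convergence conclusion of [1], which was drawn in the fluid limit, does not hold for all large finite games.

## VI. Concluding Remarks and Future Work

Under A-D payoffs, each provider prefers to keep a given set of peers to herself, yet approximate stability may require that all providers share them. For identical peers and non-increasing costs, Corollary 1 gives the worst-case order of instability under every limit on this sharing.

Our constants are far apart, and the best constant under unlimited cooperation remains open. Our examples also use costs that depend on $\eta$, one of which drops at the last peer. It would be useful to know how the bounds improve when the marginal savings of each provider vary by at most a given ratio.

## Appendix

### A. Proof of Lemma 2

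Give the members independent uniform arrival times in $[0,1]$. Fix $p\in T$. For $0\le k\le y$, let $S_k$ be the set of other providers who arrive before the $(k+1)$-th smallest of the $y+1$ arrival times of $p$ and the peers. Then $S_0\subseteq\dots\subseteq S_y$. The rank of $p$ among these $y+1$ players is uniform and independent of the sets $S_k$. Hence
$$
(y+1)\varphi_p=\mathbb E\sum_{k=0}^y\big[F_{S_k\cup\{p\}}(k)-F_{S_k}(k)\big].
$$

(a) The $k$-th term is at most $f_p(k)$. Now use (1).

(b) For $0\le k\le y-x$, we have
$$
F_{S_{k+x}\cup\{p\}}(k+x)\ge F_{S_k}(k)+f_p(x).
$$
Pair the terms of the sum in this way. There remain $x$ subtracted terms, each at most $V$, and $x$ nonnegative terms. Since $f_p(x)\le V$,
$$
(y+1)\varphi_p\ge(y+1-x)f_p(x)-xV\ge(y+1)f_p(x)-2xV.
$$

(c) Let $\Delta_i(\tau)$ be the expected marginal contribution of member $i$ when each other member is present independently with probability $\tau$. Owen's formula [15] states that $\varphi_i=\int_0^1\Delta_i(\tau)\,d\tau$ and $\psi'(\tau)=\sum_i\Delta_i(\tau)$.

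Removing a provider from an optimal assignment loses at most her own saving. So $\sum_{p\in S}(F_S(k)-F_{S\setminus\{p\}}(k))\le F_S(k)$ for all $S$ and $k$. Taking expectations gives $\tau\sum_{p\in T}\Delta_p(\tau)\le\psi(\tau)$.

Let $\beta(\tau)\ge0$ be the sum of $\Delta_i(\tau)$ over the peers. On $[s,1]$ we obtain
$$
\big(\psi(\tau)/\tau\big)'\le\beta(\tau)/\tau\le\beta(\tau)/s.
$$
Integrating and using $\psi(1)=V$ yields $\int_0^1\beta(\tau)\,d\tau\ge sV-\psi(s)$. ∎

### B. Proof of Theorem 1

Either hypothesis implies $\eta\ge2Kt^3$. The worth of $j$ ordinary providers with $y$ peers is
$$
t^2\min(y,j)+\min(y,jt^3)\le 2Kt^3\le\eta.\tag{3}
$$
Hence any coalition containing $q$ and all peers has worth $t\eta$. In any other coalition containing $q$, she is a null player: she earns nothing and does not affect the other payoffs.

**A wage bound.** Consider the game with worth $\min(y,jD)$, where $D$ is a positive integer. Let $N_i$ be the number of providers who arrive before the $i$-th arriving peer. That peer contributes $1$ if $i\le DN_i$, and $0$ otherwise. Since $\mathbb EN_i=ji/(y+1)$, Markov's inequality bounds the probability of a contribution by $jD/(y+1)$. Only indices $i\le jD$ can contribute. So the wage is at most $\min\{1,(jD/y)^2\}$.

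By additivity, the wage in a coalition with worth (3) is at most
$$
t^2(j/y)^2+\min\{1,\ t^6(j/y)^2\}.\tag{4}
$$

**Structures other than the grand coalition.** There are three cases.

*Case 1: the coalition of $q$ contains all peers.* Each peer earns at most $t$. Some ordinary provider is outside this coalition and earns $0$. She and one peer would each earn $(t^2+1)/2$, so they $(t/10)$-block.

*Case 2: the coalition of $q$ lacks a peer, and every peer earns at most $2$.* Here $q$ earns $0$. The coalition of $q$ and all peers pays each member $t\eta/(\eta+1)>t/5$, so it $(t/10)$-blocks.

*Case 3: the coalition of $q$ lacks a peer, and some coalition has wage above $2$.* By (4), this coalition has $y<tj$. By (3) and symmetry, an ordinary provider $p$ in it earns at most $t^2+y/j\le2t^2$.

We claim that at least $t^3$ peers earn at most $5/t$.

- If $K=1$, the more than $\eta-t\ge t^3$ peers outside the coalition of $p$ earn nothing.
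- Otherwise $\eta\ge Kt^{7/2}$. The coalitions with $y<j\eta/(2K)$ hold at most $\eta/2$ peers in total. At least $\eta/2\ge t^3$ peers remain, and by (4) each of them earns at most
$$
(t^2+t^6)(2K/\eta)^2\le4(t^2+t^6)/t^7\le5/t.
$$

Alone with $t^3$ such peers, $p$ earns more than $t^3/2$ and pays a wage above $1/2$, by (1). This coalition $(t/10)$-blocks.

**The grand coalition.** By Lemma 2(a), the ordinary providers together earn at most $2Kt^3\le\eta$, and $q$ earns less than $t\le\eta$. So the wage is at least $t-2\ge t/2$. Lemma 2(b) gives $f_i(x)\le\varphi_i+2tx$ for every provider $i$. Thus (2) holds with $\alpha=4$.

The same inequality with $x=1$ gives $\varphi_p\ge t^2+1-2t>t$ for an ordinary provider $p$. So the peers together earn less than $t\eta-t$. With $q$ alone they earn $t\eta-t\eta/(\eta+1)$, which is more.

Provider $q$ also gains by this deviation. In either coalition she contributes only if she follows all peers, which has probability $1/(\eta+1)$. Her contribution is then $t\eta$, unless an ordinary provider precedes her, in which case it is strictly smaller. Hence the grand coalition is blocked. ∎

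### C. Proof of Theorem 2

Note that $t\ge2$. Put $\delta:=\eta/\sqrt t$ and $C:=2^{10}$. For quantities $z_p$ indexed by providers, write $z(S):=\sum_{p\in S}z_p$. Call a size $k$ *small* if $1\le k\le\eta/4$. Let $h_p$ be the largest wage $w_p(k)$ at a small size, or $0$ if there is no small size.

We first build a separated structure that satisfies (2) for $x\le\eta/8$. If larger deviations threaten it, we replace it by a structure with one large coalition.

**Step 1: A descending scan of wages.** List the pairs $(p,k)$ with $k$ small and $w_p(k)>0$ in non-increasing order of wage, and read them one at a time. At any moment, let $a_p$ be the largest $k$ such that $(p,k)$ has been read, or $0$ if there is none. Call $p$ *active* if $a_p>0$.

For an active $p$, put $v_p:=g_p(a_p)$. Let $z_p$ be the smallest maximizer of $w_p$ on $\{k\le a_p: g_p(k)\ge v_p/t\}$. Thus $z_p$ is the best-paying size that secures a fraction $1/t$ of $v_p$. Put
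$$
\omega_p:=w_p(z_p)>0,\qquad e_p:=g_p(z_p),\qquad d_p:=v_p/\omega_p.
$$
For an inactive $p$, set $v_p=z_p=\omega_p=e_p=d_p=0$. In both cases $v_p/t\le e_p\le v_p$. Call $p$ *heavy* if she is active and $h_p>t^2\omega_p$.

We record the properties of an active $p$. Let $k_0$ be the first size with $g_p(k_0)\ge v_p/t$. By Lemma 1(a), $v_p/2\le\sum_{k=k_0}^{a_p}w_p(k)$, and each term is at most $\omega_p$. Hence
$$
d_p\le2a_p\le\eta/2.\tag{5}
$$

Let $a_p\le x\le\eta$ and $J:=x(x+1)w_p(x)$. By Lemma 1(b), each term of the same sum is also at most $J/(k(k+1))$. Splitting the sum at $\lfloor d_p/4\rfloor$ gives $v_p/2\le v_p/4+4J/d_p$. Therefore
$$
w_p(x)\ge\frac{v_pd_p}{32\eta^2}\qquad\text{for }a_p\le x\le\eta.\tag{6}
$$

The first pair of $p$ to be read has wage $h_p$, so $h_p=w_p(k)$ for some $k\le a_p$. If $g_p(k)\ge v_p/t$, then $h_p=\omega_p\le e_p$. Otherwise $h_p\le g_p(k)<v_p/t$. It follows that
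$$
h_p\le e_p\ \text{ for active }p,\qquad v_p>th_p\ \text{ and }\ d_p>t^3\ \text{ for heavy }p.\tag{7}
$$

A *band* is the set of heavy providers with $\Lambda/2<\omega_p\le\Lambda$, for some $\Lambda>0$. Stop reading as soon as one of the following holds:

- (S1) some heavy provider has $d_p\ge\delta$;
- (S2) $z(Z)\ge\eta/8$;
- (S3) some band $S$ has $d(S)\ge3\delta$.

Let $\lambda$ be the last wage read. If the list ends and none of these conditions holds, put $\lambda:=0$ instead. From now on, all quantities have their final values.

An active $p$ has $\omega_p\ge w_p(a_p)\ge\lambda$. Every $p$ has $w_p(k)\le\lambda$ at all small sizes $k>a_p$. So Lemma 1(a) and (c) give
$$
f_p(x)\le2v_p+4\lambda x\qquad\text{for all }p\text{ and }x\le\eta/8.\tag{8}
$$

Reading one pair changes the data of only one provider. Hence $z(Z)<3\eta/8$, and (S1) holds for at most one provider. If there is such a provider, call her $q_0$ and put
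$$
Q_0:=\{q_0\},\qquad W_0:=v_{q_0}d_{q_0}/\eta^2=\omega_{q_0}d_{q_0}^2/\eta^2\ge\lambda/t.
$$
In this case $z(Z\setminus Q_0)<\eta/8$. If there is none, put $Q_0:=\emptyset$ and $W_0:=\lambda/t$.

For the same reason, every band $S$ has $d(S\setminus Q_0)<4\delta$. Summing $v_p=d_p\omega_p$ over the bands with upper ends $\Lambda,\Lambda/2,\dots$ yields
$$
v\big(\{p\notin Q_0: p\text{ heavy},\ \omega_p\le\Lambda\}\big)\le8\delta\Lambda\qquad\text{for all }\Lambda>0.\tag{9}
$$

**Step 2: A separated structure.** We construct a separated structure $\mathcal P_0$ with the following properties.

- (P1) $u_p\ge e_p$ for every $p$.
- (P2) $\pi(1)\ge\lambda/(64t)$, and $\pi(x)\ge W_0/64$ for $x>\eta/8$.
- (P3) For every $w\ge0$, at least $z(\{p\notin Q_0:\omega_p>64w\})$ peers earn more than $w$.

In each case below, every provider $p$ receives at least $z_p$ peers, so (P1) holds.

*If $\lambda=0$:* Give each $p$ exactly $z_p$ peers, and leave the other peers as singletons. Here $W_0=0$, and (P2) and (P3) are immediate.

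*If (S1) holds:* Give $z_p$ peers to each $p\ne q_0$, and all remaining peers to $q_0$. By (6), $q_0$ pays at least $W_0/32$. The other providers hold fewer than $\eta/8$ peers and pay $\omega_p\ge\lambda$. This gives (P2) and (P3).

*If (S2) holds and (S1) does not:* Since $z(Z)\le\eta\le8z(Z)$, we can distribute all peers so that each $p$ has between $z_p$ and $8z_p$ of them. By Lemma 1(b), each active $p$ pays at least $\omega_p/64$. This gives (P2) and (P3).

*If only (S3) holds:* Every member of the band in (S3) has $d_p<\delta$. So the band splits into two parts, each with $d$-sum at least $\delta$. By (5), each part has $a$-sum at least $\delta/2$. Take a minimal subset of each part with $a$-sum at least $\delta/2$. We obtain disjoint sets $A$ and $B$ whose $a$-sums lie in $[\delta/2,\,3\eta/4]$. Name them so that $z(A)\le z(B)$.

Give $2z_p$ peers to each $p\in B$, and $z_p$ peers to each $p\notin A\cup B$. The number of remaining peers lies between $3\eta/4\ge a(A)$ and $\eta\le2\sqrt t\,a(A)$. Distribute them so that each $p\in A$ has between $a_p$ and $\lceil2\sqrt t\rceil a_p$ peers. By Lemma 1(b), members of $A$ pay at least $\lambda/(9t)$, and the other active providers pay at least $\omega_p/4$. This gives (P2).

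Property (P3) is clear if no member of $A$ has $\omega_p>64w$. Otherwise, every member of $B$ has $\omega_p>32w$, because $A$ and $B$ lie in one band. Then all $2z(B)\ge z(A\cup B)$ peers of $B$ earn more than $w$, and (P3) holds again.

**Step 3: A chain of threats.** For $W\ge0$ and $Q\subseteq Z$, define
$$
Y(W,Q):=\eta-z\big(\{p\notin Q:\omega_p>W/t\}\big).
$$
This is non-decreasing in both arguments. A *threat* to $(W,Q)$ is a pair $(q,W')$ with $q\in Z$ such that
$$
W'>0,\qquad W'\ge tW,\qquad te_q\le W'\eta,\qquad f_q\big(Y(W',Q)\big)\ge CW'\eta.
$$

Start from $(W_0,Q_0)$. While $(W_{i-1},Q_{i-1})$ has a threat, choose one, call it $(q_i,W_i)$, and put $Q_i:=Q_{i-1}\cup\{q_i\}$. The levels $W_1,W_2,\dots$ are positive and bounded, and each is at least twice the one before. So the chain ends at some $(W,Q):=(W_r,Q_r)$. We then have
$$
f_p\big(Y(W',Q)\big)\le C(W'\eta+te_p)\qquad\text{for all }p\text{ and all }W'\ge tW.\tag{10}
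$$
Otherwise $(p,\ W'+te_p/\eta+\varepsilon)$ would be a threat for small $\varepsilon>0$.

Suppose first that $r=0$, and consider $\mathcal P_0$. For $x\le\eta/8$, (8), (P1) and (P2) give
$$
f_p(x)\le2tu_p+256t\,x\pi(x).
$$
For $x>\eta/8$, put $W':=64t\pi(x)$. Then $W'\ge tW_0$ by (P2), and $x\le Y(W',Q_0)$ by (P3). So (10) gives
$$
f_p(x)\le512Ct\big(x\pi(x)+u_p\big).
$$
By Lemma 3, $\mathcal P_0$ is $2^{19}t$-stable, and we are done.

From now on assume $r\ge1$. Then $W>0$ and $W\ge tW_0\ge\lambda$.

**Step 4: The final structure.** Divide the providers into four groups.

1. Each $p\notin Q$ with $\omega_p>W$ is alone with $z_p$ peers.
2. Each $p\notin Q$ with $W/t<\omega_p\le W$ is alone with $\ell_p$ peers. Here $\ell_p$ is the largest small size at which her wage exceeds $W$, or $0$ if there is none.
3. The set $M$ consists of $q_r$ and all providers outside groups 1 and 2 with $h_p>tW$. It forms one coalition with all $y$ remaining peers.
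4. Every other provider is a singleton. She has $h_p\le tW$.

In group 2 we have $\ell_p<z_p$, because every small size $k\ge z_p$ has wage at most $\max(\omega_p,\lambda)\le W$. Consequently,
$$
\eta/2\le Y(W,Q)\le y\le Y(tW,Q).\tag{11}
$$

**Step 5: The structure is $K$-limited.** A provider with $h_p>tW\ge\lambda$ is active. A member of $M\setminus Q$ also has $\omega_p\le W/t$. She is therefore heavy, and $v_p>t^2W$ by (7). Put $\kappa:=\eta/t^{7/2}$. By (9),
$$
v(M\setminus Q)\le8\delta W/t,\qquad\text{and hence}\qquad|M\setminus Q|\le8\kappa.\tag{12}
$$

Now consider a chain member $q_i$ with $h_{q_i}>tW$, and put $j:=r-i$. Then $h_{q_i}>t^{j+1}W_i$.

- If $i\ge1$, then (7) gives $h_{q_i}\le e_{q_i}\le W_i\eta/t$. So $t^{j+2}<\eta$, that is, $t^{j-3/2}<\kappa$.
- If $i=0$, then (7) gives $h_{q_0}<v_{q_0}/t=W_0\eta^2/(td_{q_0})<W_0\eta^2/t^4$. So $t^{j-2}<\kappa^2$.

Suppose that $\eta\le t^3$. By (5) and (7), no provider is heavy, so $M\subseteq Q$ and $Q_0=\emptyset$. The first item forces $j=0$. Thus $M=\{q_r\}$. This covers $K=1$, and it also covers $\eta<8$.

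Suppose that $K\ge2$, so that $\kappa=K/24$. For $j\ge2$, either item implies $2^{(j-2)/2}<\kappa$. There is no such $j$ if $\kappa\le1$, and there are at most $1+2\log_2\kappa\le3\kappa$ of them otherwise. Adding the indices $j=0,1$ and using (12), we get
$$
|M|\le2+11\kappa<2+K/2\le K+1.
$$
Hence $|M|\le K$.

**Step 6: Every peer earns at least $W$.** This is clear for the peers of groups 1 and 2. To treat $M$, we first bound the values $v_p$:

- For $i\ge1$, $v_{q_i}\le te_{q_i}\le W_i\eta$, and these bounds sum to at most $2W\eta$.
- If $q_0$ exists, $v_{q_0}=W_0\eta^2/d_{q_0}\le\sqrt t\,W_0\eta\le W\eta$.
- If $\omega_p\le W$, then $v_p\le W\eta$ by (5).

Together with (12) and $t\ge2$, these give
$$
v(M)\le6W\eta,\qquad e_p\le v_p\le W\eta\ \text{ for all }p\text{ outside group 1}.\tag{13}
$$

Let $V:=F_M(y)$. Since $q_r\in M$ and $y\ge Y(W_r,Q_{r-1})$, we have $V\ge CW\eta$.

If $\eta<8$, then $M=\{q_r\}$, and by (1) its wage is at least $V/(y(y+1))\ge W$.

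If $\eta\ge8$, apply Lemma 2(c) with $s=2^{-9}$. Let $S$ be the set of retained providers and $X$ the number of retained peers. When $X\le\eta/8$, the retained worth is at most $2v(S)+4WX$ by (8). By (13), this bound has expectation at most $16sW\eta\le sV/64$. When $X>\eta/8$, we have $X\ge2$, so $X(X-1)>\eta^2/128$. By Markov's inequality, this event has probability at most $128s^2=s/4$. Thus
$$
\psi(s)\le sV/64+sV/4\le sV/2.
$$
The peers of $M$ together receive at least $sV/2=V/C\ge W\eta$, so each receives at least $W$.

**Step 7: Verification of (2).** We first bound $V$ from above. In an optimal assignment for $M$, the providers with at most $\eta/8$ peers together save at most $16W\eta$, by (8) and (13). At most seven providers have more peers. Each of them saves at most $2CtW\eta$, by (10), (11) and (13). Hence $V\le15CtW\eta$.

For $x\le\eta/8$, we obtain the following bounds.

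| Group | Upper bound on $f_p(x)$ | Reason |
|---|---|---|
| 1 | $2tu_p+4Wx$ | (8), $v_p\le te_p=tu_p$ and $\lambda\le W$ |
| 2 | $2u_p+4Wx$ | Lemma 1(a), (c) and the choice of $\ell_p$ |
| 3 | $u_p+60CtWx$ | Lemma 2(b) and $y\ge\eta/2$ |
| 4 | $4tWx$ | Lemma 1(a), (c) and $h_p\le tW$ |

Since $\pi(x)\ge W$, each bound is at most $2^{19}t(u_p+x\pi(x))$.

For $x>\eta/8$, put $w:=\pi(x)\ge W$. Every $p\notin Q$ with $\omega_p>w$ is in group 1, and her $z_p$ peers earn more than $w$. So $x\le Y(tw,Q)$. Every provider has $e_p\le u_p+w\eta$, by (13) and the definition of group 1. Now (10) gives
$$
f_p(x)\le Ct(2w\eta+u_p)\le16Ct\big(x\pi(x)+u_p\big).
$$
Lemma 3 completes the proof. ∎

### D. Proof of Theorem 3

Fix $m$ and let $\eta$ be large. The worth of a coalition with $j\ge1$ providers and $y$ peers is $y$ plus a *bonus*. The bonus is $B\eta$ if the coalition contains $q$ and all peers. Otherwise it is $A\min(y,j')$, where $j'$ is the number of its ordinary providers.

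Payoffs are additive over these two parts. The linear part pays each peer $j/(j+1)$, the probability that some provider precedes him. It therefore pays each provider $y/(j(j+1))$. All shares of the bonus are nonnegative. By (1),
$$
w_p(k)=\frac12+\frac A{k(k+1)},\qquad w_q(k)=\frac12\ \ (k<\eta),\qquad w_q(\eta)=\frac12+\frac{B\eta}{\eta+1}.
$$
In particular, $w_p(1)>B+1$, $w_p(b)=5/2$, and $B<w_q(\eta)<B+1$. The functions $g_p$ and $g_q$ are strictly increasing.

**Stability.** In the grand coalition, every provider earns at least $\eta/(m(m+1))$. By Lemma 2(a) applied to the bonus, the providers together take at most $mA+B$ of it. For large $\eta$, the wage is therefore at least
$$
\frac m{m+1}+B-\frac{mA+B}\eta>\frac{m-1}m+B.
$$
A smaller coalition containing $q$ and all peers pays at most $(m-1)/m+B$, so it does not block. Any other coalition has bonus at most $mA$. To pay a wage above $2$, it must have at most $mA$ peers. Its worth is then at most $2mA<\eta/(m(m+1))$, so no provider gains by joining it.

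**Reachability.** Start from any other structure and make the following blocking moves.

1. If the coalition of $q$ contains all peers, its wage is at most $B+1$, and some ordinary provider outside it earns $0$. Let her take one peer. In either case, the coalition of $q$ now lacks a peer.

2. While this remains so, the total bonus is at most $mA$, and at most $mA$ peers earn $2$ or more. Whenever an ordinary provider is in a coalition with fewer than $b$ peers, let her leave it and hire $b$ peers who earn less than $2$. She gains by Lemma 2(a). Her new coalition pays $5/2$ and is not touched again in this phase, so the phase ends. Every peer then earns at most $1+mA/b=B-1$.

3. Let $q$ alone take all peers. She gains by Lemma 2(a), and the wage rises above $B$. All ordinary providers now earn $0$.

4. Let one ordinary provider $p$ take a single peer. The wage of $q$ falls to $1/2$, which is below every wage of $p$. Let $p$ take $2$ peers from $q$, then $3$, and so on, each time abandoning her previous peers, for as long as $q$ has enough. At the end, $p$ has $k$ peers and $q$ has at most $k$, where $k(k+1)/2\le\eta<(k+1)(k+2)/2$.

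5. For large $\eta$, we have $k\ge b$. So every peer earns at most $5/2$, and every provider earns at most $k+A<\eta/(m(m+1))$. The grand coalition blocks this structure.

Every structure other than the grand coalition is thus the start of a nonempty sequence of blocking moves. Hence none of them is stable. ∎
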